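# The Optimal Test-Error Rate of Gradient Descent with Long Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Occasional long steps reduce the training error of gradient descent on smooth convex losses from $T^{-1}$ to $T^{-p}$, where $p=\log_2(1+\sqrt2)\approx1.272$. They also invalidate the stability argument that controls its test error. We determine how much of the acceleration carries over to test error. With $n$ samples, an explicit schedule has excess population risk $O(T^{-q}+n^{-1/2})$ in every dimension, where
$$q=\frac{2p}{1+p}\approx1.120 .$$
When $n$ is polynomial in $T$, every predetermined nonnegative schedule has worst-case risk at least $T^{-q-o(1)}$. Hence $n^{0.4466\ldots+o(1)}$ steps are necessary and sufficient for gradient descent to reach the statistically optimal risk. The silver schedule, which attains the rate $T^{-p}$ in training, can reach zero training error and constant test error.

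## 1 Introduction

Recent work has shown that gradient descent (GD) can be accelerated by its step sizes alone [9, 1]. The silver schedule of Altschuler and Parrilo [1] minimizes a smooth convex function at rate $T^{-p}$, and this exponent is now known to be optimal [18, 12].

In learning, the function being minimized is an empirical risk, and the quantity of interest is the population risk. Short gradient steps are nonexpansive, which makes GD stable and gives the optimal risk $O(n^{-1/2})$ after about $n^{1/2}$ steps [11, 7]. The lower bounds for training error leave room for as few as $n^{0.393\ldots}$ steps. To our knowledge, neither exponent has been improved.

There is an obstacle on each side. (1) A long step can expand distances, so the usual stability bound grows exponentially with the number of long steps. (2) Instability does not by itself imply overfitting, so it gives no lower bound on the risk.

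We overcome both obstacles, and the answer lies strictly between the two known exponents. Our contributions are these.

- **A schedule that accelerates test error** (Theorem 1). Its risk is $O(T^{-q}+n^{-1/2})$. It ends close to a stable trajectory, and only the square of that distance enters the risk.
- **Overfitting of the silver schedule** (Theorem 2). Its worst-case risk is at least $1/\mathrm{polylog}(n)$ once $T\ge\mathrm{polylog}(n)$, and is constant once $T\ge n^{\Omega(1)}$.
- **A matching lower bound for all schedules** (Theorem 3). The exponent $q$ cannot be improved, even when all losses share a minimizer.

Section 2 fixes the setting. Section 3 presents and analyzes the schedule, and Section 4 gives the lower bounds. Section 5 discusses related work and Section 6 concludes. Proofs omitted from the text are in the appendix.

## 2 Preliminaries

**Smooth Convex Learning.** An instance consists of a distribution over examples $z$, a starting point $w_0\in\mathbb R^d$, and losses $\ell(\cdot,z)$ that are convex, $1$-Lipschitz and $1$-smooth. The population risk $F=\mathbb E_z\,\ell(\cdot,z)$ has a minimizer $w^*$ with $\|w^*-w_0\|\le1$. The dimension is arbitrary. For an i.i.d. sample $S$ of size $n$, the empirical risk is $F_S$.

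No algorithm has worst-case excess risk $o(n^{-1/2})$. The standard example takes $\ell(w,z)=\lambda\psi(w)-zw/2$, where $\psi$ is the Huber function, $z=\pm1$ has mean $\pm\lambda$, and $\lambda=1/(4\sqrt n)$.

**Gradient Descent.** A schedule is a vector $h\in[0,\infty)^T$. It may depend on $T$ and $n$, but not on the data. GD computes $w_t=w_{t-1}-h_t\nabla F_S(w_{t-1})$. Define
$$\mathcal R(h,n)=\sup_{\text{instances}}\mathbb E\,[F(w_T)-F(w^*)],\qquad \mathcal R^*(T,n)=\inf_h\mathcal R(h,n).$$
Since zero steps are allowed, $\mathcal R^*$ is nonincreasing in $T$.

**Silver Blocks.** Let $\rho=1+\sqrt2$. The block $\mathbf b_0$ is empty, and $\mathbf b_{j+1}=(\mathbf b_j,\,1+\rho^{j-1},\,\mathbf b_j)$. Thus $\mathbf b_j$ has $2^j-1$ steps, with sum $B_j=\rho^j-1$. Throughout, $p=\log_2\rho$ and $q=2p/(1+p)$.

**Standard Facts.** Let $f$ be convex and $1$-smooth. Write
$$g_x=\nabla f(x),\qquad \hat x=x-g_x,\qquad \phi_x=f(x)-\tfrac12\|g_x\|^2,\qquad \mathcal A_x(u)=\phi_x+\langle g_x,u-\hat x\rangle .$$
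The inequality $f(y)\ge f(x)+\langle g_x,y-x\rangle+\frac12\|g_x-g_y\|^2$ then reads
$$\mathcal A_x(\hat y)\le\phi_y. \tag{1}$$
The unit step $x\mapsto\hat x$ and the gradient flow $\dot y=-\nabla f(y)$ are nonexpansive. Consequently, neither increases the gradient norm.

If $\psi$ is a maximum of finitely many affine functions, its envelope $\mathrm{env}\,\psi(w)=\min_u\{\psi(u)+\frac12\|w-u\|^2\}$ is convex and $1$-smooth, and
$$\nabla\,\mathrm{env}\,\psi(w)=g\iff g\in\partial\psi(w-g). \tag{2}$$
If also $\psi\ge0$, the envelope and its gradient vanish wherever $\psi$ does.

## 3 An Accelerated Schedule That Generalizes

Section 3.1 defines the schedule and Section 3.2 bounds its risk.

### 3.1 Algorithm

A *round of level* $j\ge1$ is one step of size $B_j$ followed by the block $\mathbf b_j$. It has $2^j$ steps, with sum $2B_j$.

> **Algorithm 1** (parameter $J\ge1$)
>
> 1. Set $m=\lceil256\rho^J\rceil$ and $m_j=(J-j+1)m$ for $0\le j\le J$.
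> 2. Take $m_0$ steps of size $1$.
> 3. For $j=1,\dots,J$, perform $m_j$ rounds of level $j$.
> 4. Return the last iterate $w$.

The number of steps is $\sum_jm_j2^j=\Theta((2\rho)^J)$. Their sum is $H=\Theta(\rho^{2J})=\Theta(m^2)$.

### 3.2 Analysis

**Overview of the Analysis.** We compare GD with a reference trajectory that takes the same $m_0$ unit steps and then follows gradient flow. This trajectory is stable, so it generalizes. The key observation is that a round and the flow satisfy the same variational inequality, up to errors that telescope. Repeating a round therefore causes no accumulation of error.

#### 3.2.1 A Single Round

In this subsection $f$ is any convex $1$-smooth function. Part (a) of the next lemma is a form of the composability of silver blocks [10, 19].

**Lemma 1 (Silver Blocks).** *Let $B=B_j$.*

*(a) If the steps $h_i$ of $\mathbf b_j$ produce iterates $x_0,x_1,\dots$ ending at $b$, then for all $u$,*
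$$\sum_ih_i\mathcal A_{x_{i-1}}(u)\ge\tfrac12\|b-u\|^2-\tfrac12\|x_0-u\|^2+Bf(b)+\tfrac{B(B+1)}2\|g_b\|^2 .$$

*(b) If a step of size $h\ge1$ followed by $\mathbf b_j$ leads from $a$ to $b$, then*
$$(B+2-h)(\phi_a-\phi_b)\ge(B+1)^2\|g_b\|^2-(h-1)^2\|g_a\|^2 .$$

For points $a,b,u$, define $\Delta(a,b)=\|g_a\|^2-\|g_b\|^2$ and
$$V(a,b;u)=\Big\langle b-a,\ \frac{a+b}2-u\Big\rangle+B\big(f(a)+f(b)-2f(u)\big).$$

**Lemma 2 (One Round).** *Let $j\ge1$ and $B=B_j$. If a round of level $j$ leads from $a$ to $b$, then $\Delta(a,b)\ge0$ and, for all $u$,*
$$V(a,b;u)\le3B^2\Delta(a,b),\qquad f(a)-f(b)\ge2B\|g_b\|^2-\tfrac{B^2}2\Delta(a,b).$$
*If gradient flow leads from $a$ to $b$ in time $2B$, then $V(a,b;u)\le\frac{B^2}2\Delta(a,b)$ for all $u$.*

**Lemma 3 (Comparison).** *Suppose that a round of level $j$ leads from $x$ to $x^+$, and that gradient flow leads from $y$ to $y^+$ in time $2B_j$. Then*
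$$\|x^+-y^+\|^2\le\|x-y\|^2+6B_j^2\Delta(x,x^+)+B_j^2\Delta(y,y^+).$$

*Proof.* Let $\bar x$ and $\bar y$ be the midpoints of the two pairs, and add $V(x,x^+;\bar y)$ to $V(y,y^+;\bar x)$. The inner products sum to $\frac12\|x^+-y^+\|^2-\frac12\|x-y\|^2$. The function values have a nonnegative sum, by convexity. Now apply Lemma 2. ∎

#### 3.2.2 Population Risk

Let $y(s)$, for $s\in\{0,\dots,m_0\}\cup[m_0,H]$, be the reference trajectory for $F_S$. Put $R=1+H\|\nabla F_S(w^*)\|$.

**Lemma 4 (Tracking).** *For every sample, the output of Algorithm 1 satisfies $\|w-y(H)\|\le256R/m$.*

**Theorem 1 (Upper Bound).** *Algorithm 1 has expected excess risk $O(1/H+H/n)$. Consequently, for all $T$ and $n$,*
$$\mathcal R^*(T,n)=O\big(T^{-q}+n^{-1/2}\big).$$

*Proof.* Write $y=y(H)$. We first bound its sensitivity, as in [11, 17]. Replacing one example changes $\nabla F_S$ by at most $2/n$ at every point. Unit steps and the flow are nonexpansive, so $y$ moves by at most $2H/n$. Hence $\mathbb E[F(y)-F_S(y)]\le2H/n$ [6, 11].

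The standard analysis of unit steps and gradient flow gives $F_S(y)-F_S(w^*)\le1/(2H)$. Therefore
$$\mathbb E[F(y)-F(w^*)]\le\frac1{2H}+\frac{2H}n .$$
Smoothness gives $\frac12\|\nabla F(y)\|^2\le F(y)-F(w^*)$, and so
$$F(w)-F(w^*)\le2\big(F(y)-F(w^*)\big)+\|w-y\|^2 .$$
Since $\nabla F(w^*)=0$, we have $\mathbb ER^2\le2+2H^2/n$. Lemma 4 and $m^2=\Theta(H)$ prove the first claim.

For the second, take the largest $J$ for which Algorithm 1 has at most $T$ steps and $H\le\sqrt n$. Because $(2\rho)^q=\rho^2$, this gives $H=\Theta(\min\{T^q,\sqrt n\})$. If there is no such $J$, then $T$ or $n$ is bounded by a constant and the zero schedule suffices. ∎

## 4 Lower Bounds

**Overview of the Analysis.** Section 4.1 shows that a few steps of size at least $B$, within a stretch of total size $H$, force a test error of about $(B/H)^2$. Section 4.2 shows that certain prefixes of a schedule can be skipped. Section 4.3 shows that, once the longest such prefix is skipped, the steps smaller than $B=T^{q/2}$ sum to at most $T^{q+o(1)}$. The remaining schedule then either has too small a sum to converge, or has enough long steps to overfit.

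We use rescaled steps $\eta_t=h_t/\Lambda$, which lets us build $\Lambda$-smooth losses and divide by $\Lambda$ at the end.

### 4.1 Overfitting from a Few Long Steps

**Definition 1 (Trap).** A *trap of value $\xi$* for a sequence of steps is a distribution over $z$ together with nonnegative smooth convex losses $G(x,y;z)$, where $x\in\mathbb R$ and $y$ is a vector. We require $G(x,0;z)=0$ for $x\le0$. We also require that, with probability at least $1/2$ over the sample, GD started at $(1,0)$ behaves as follows:

- every iterate has $x\ge0$ and $\|\nabla G(x,y;z)\|\le1$ for all $z$;
- the last iterate has $\mathbb E_zG(x,y;z)\ge\xi$.

**Lemma 5 (Amplification).** *Suppose that a prefix of the steps has sum $H$ and contains $k+1$ steps of size at least $B$, where $B\ge18$ and $(B/18)^{k-1}\ge9n^{3/2}$. Then the whole sequence has a $(k+2)$-smooth trap of value*
$$\frac{B^2}{576(k+1)^2H^2}.$$
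*On the event in Definition 1, its final training loss is zero.*

In the construction, $x$ acts as a clock. The first steps write a faint encoding of the sample into $y$. The clock switches on curvature just before each later long step, and that step multiplies the size of the encoding by $\Omega(B)$. The final encoding is penalized by exactly those examples that are absent from the sample.

### 4.2 Skipping a Prefix

Fix $\theta\in[1/4,1)$. The next lemma uses the overshoot of one step to pass a displacement to a new coordinate. It loses very little when $\theta$ is close to $1$.

**Lemma 6 (Link).** *There is a constant $C=C(\theta)\ge1$ with the following property. Consider steps with sum $M$, followed by a last step $\eta\ge C/3$. Define their gain as*
$$\mathrm{gain}(M,\eta)=\frac{\sqrt\theta\,\eta}{M+C\sqrt{1+\eta}} .$$
*Let $0<D\le1$ and $0<D'\le D\cdot\mathrm{gain}(M,\eta)$. Then there exist $y_0\le0$ and a nonnegative convex $1$-smooth function $\Gamma$ on $\mathbb R^2$ such that:*

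*(a) $\Gamma(x,y_0)=0$ for all $x\le0$.*

*(b) GD started at $(D,y_0)$ keeps $x\ge0$ and $\|\nabla\Gamma\|\le1$. It keeps $y\le0$ before the last step, and it ends at a point $(x',D')$.*

*(c) $\Gamma(x',y)=0$ for all $y\ge0$.*

A *selection* from a sequence of steps is a nonempty set of steps, each of size at least $C/3$. A selected step $\eta$ has gain $\mathrm{gain}(M,\eta)$, where $M$ is the sum of the unselected steps since the previous selected step, or since the start of the sequence.

**Definition 2 (Reachable and Tame).** Time $0$ is *reachable*. A time $\tau>0$ is reachable if there are a selection $t_1<\dots<t_l=\tau$ and numbers $D_0,\dots,D_l\in(0,1]$, with $D_0=D_l=1$, such that each $D_i/D_{i-1}$ is at most the gain of step $t_i$. A sequence is *tame* if, for every selection, the product of the gains is less than $1$.

**Lemma 7 (Restart).** *Let $\Lambda\ge3$ and $\eta=h/\Lambda$.*

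*(a) The steps after the last reachable time form a tame sequence.*

*(b) If the steps after a reachable time have a $(\Lambda-2)$-smooth trap of value $\xi$, then $\mathcal R(h,n)\ge\xi/(2\Lambda)$. This holds on an instance whose losses share a minimizer.*

The case $\tau=0$ already handles the silver schedule.

**Theorem 2 (The Silver Schedule Overfits).** *Let $T=2^J-1$ and $n\ge2$. There are absolute constants $c,c'>0$ such that $\mathcal R(\mathbf b_J,n)\ge c(\log n)^{-6}$ whenever $T\ge c'\log^2n$. Moreover, for each $K\ge1$ and all sufficiently large $T$, we have $\mathcal R(\mathbf b_J,n)\ge cK^{-6}$ whenever $n\le T^K$.*

*Proof.* Take $\Lambda=k+4$ and $i=\lceil\log_2(k+1)\rceil$. If $i<J$, the block $\mathbf b_J$ has at least $k+1$ steps exceeding $\rho^{J-2-i}$. So we may use $B=\rho^{J-2-i}/\Lambda=\Omega(T^p/k^{1+p})$ and $H\le\rho^J/\Lambda$.

The hypothesis of Lemma 5 holds with $k=\Theta(\log n)$ in the first case, and with $k=\lceil3K\rceil+2$ in the second. Lemmas 5 and 7 give risk $\Omega(k^{-2p-3})$, and $2p+3<6$. ∎

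### 4.3 Counting Long Steps

Define $r>1$ by $2^{-r}=\sqrt{\theta^2+\theta}-\theta$, and put $\nu=1/r$. Then $\nu\to1/p$ as $\theta\to1$.

Consider an alternating sequence $s_0,\eta_1,s_1,\dots,\eta_N,s_N$ with $s_j>0$, $\eta_j\ge0$ and total sum $M$. For $E\subseteq[N]$, deleting the entries $\eta_j$ with $j\in E$ leaves $|E|+1$ segments. Define the score
$$\mathrm{sc}(E)=\frac{\prod_{j\in E}\theta\eta_j}{\text{product of the segment sums}} .$$
In particular, $\mathrm{sc}(\emptyset)=1/M$.

**Lemma 8 (Merging).** *If the empty set has maximum score, then $M^\nu\le\sum_js_j^\nu$.*

The gain contains the factor $\sqrt\theta$, while the score contains only $\theta$. In a tame sequence, this difference forces every set of maximum score to be small. Lemma 8 controls the steps outside that set, which leads to the following bound.

**Lemma 9 (Total Size of Short Steps).** *Let $T$ be sufficiently large. Suppose that a tame sequence has at most $T$ steps, with sum at most $T^2$. Then for $1\le B\le T$, its steps of size at most $B$ sum to $O_\theta(TB^{1-\nu}\log^2T)$.*

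### 4.4 Arbitrary Schedules

**Theorem 3 (Lower Bound).** *For every $K\ge1$ and $\varepsilon>0$ there is $T_0$ such that*
$$\mathcal R^*(T,n)\ge T^{-q-\varepsilon}\qquad\text{for all }T\ge T_0\text{ and }n\le T^K .$$

*Proof.* Set $k=\lceil3K\rceil+2$, $\Lambda=k+4$ and $B=T^{q/2}$. For large $T$ we have $B/18\ge\sqrt T$, so the conditions on $B$ and $k$ in Lemma 5 hold. Since $1+\frac q2(1-\frac1p)=q$, we can choose $\theta$, depending only on $\varepsilon$, so that $TB^{1-\nu}\le T^{q+\varepsilon/4}$.

Fix a schedule, rescale it, and discard the steps up to the last reachable time. The remainder is tame by Lemma 7(a). Call a step *long* if it is at least $B$. Let $W$ be the prefix of the remainder that ends at its $(k+1)$-th long step, or the whole remainder if there is no such step. Let $H$ be the sum of $W$, and let $H'\le TB$ be the sum of its steps that are not long.

For large $T$, a long step $\eta$ satisfies $C\sqrt{1+\eta}\le\eta/4$. Applying tameness to this step alone shows that $\eta$ is less than four times the sum of the earlier steps of $W$. Hence $H\le5^{k+1}H'\le T^2$. Lemma 9 now bounds $H'$, and for large $T$ we obtain
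$$H\le T^{q+\varepsilon/3}.$$

If $W$ has $k+1$ long steps, Lemma 5 gives a trap of value $\Omega_K(B^2/H^2)=\Omega_K(T^{-q-2\varepsilon/3})$.

Otherwise $H$ is the sum of all remaining steps. Take $G=\mathrm{env}\max\{0,vx\}$ with $v=1/(2H+2)$. Then $x$ stays at least $1/2\ge v$, so the final value is $vx-v^2/2\ge v/4$. This is a trap of value $\Omega(T^{-q-\varepsilon/3})$.

In either case Lemma 7(b) completes the proof. ∎

**Corollary 1 (Number of Steps).** *For every sufficiently large constant $C_0$, the least $T$ with $\mathcal R^*(T,n)\le C_0/\sqrt n$ is*
$$n^{\frac{1+p}{4p}+o(1)}=n^{0.4466\ldots+o(1)}.$$

*Proof.* By Theorem 1, $T=\lceil n^{1/(2q)}\rceil$ suffices. For fixed $0<a<1/(2q)$, Theorem 3 with $K=1/a$ and small $\varepsilon$ gives $\sqrt n\,\mathcal R^*(\lceil n^a\rceil,n)\to\infty$. Finally, $\mathcal R^*$ is nonincreasing in $T$. ∎

## 5 Related Work

The silver schedule is due to Altschuler and Parrilo [1]. Rules for composing such schedules were developed in [10, 19]. Zhang, Lee, Du and Chen [20] use repeated silver blocks to obtain the same exponent $q$ for a different problem, namely training error at all stopping times. Ye and Liu [18] and Jeong and Hong [12] establish the optimality of the silver exponent for training error. Lemmas 6 and 8 are deterministic statements that cover similar ground, and we claim no priority for them. We prove them because we need exact trajectories and a count of long steps. Long steps with stochastic gradients are considered in [5], whereas we use exact gradients on one fixed sample.

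Stability as a route to generalization goes back to [6]. The sensitivity bound for our reference trajectory is the nonexpansiveness argument of Hardt, Recht and Singer [11], in the worst-case form used by Wu et al. [17]. Chen, Jin and Yu [7] study the trade-off between stability and convergence. Attia and Koren show that Nesterov's method is exponentially unstable by placing curvature along its trajectory [3], an idea that Lemma 5 also uses. They also give regularized accelerated methods that are stable [4]. Those methods are not GD schedules, so Theorem 3 does not apply to them.

The final penalty in Lemma 5 follows the constructions of bad empirical minimizers in [16, 8]. Steering GD to such a minimizer through information stored in its iterates appears in the nonsmooth lower bounds of [2, 15, 13]. Comparing a discretization with gradient flow through variational inequalities is classical in numerical analysis [14].

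## 6 Conclusion and Future Work

Step sizes alone accelerate the test error of gradient descent, and the best exponent is $2p/(1+p)$. Our bounds differ by a factor $T^{o(1)}$, which we have not removed. Some restriction on $n$ in Theorem 3 is necessary, since for fixed $T$ and $n\to\infty$ one recovers the training rate.

The lower bound concerns the last iterate of a predetermined nonnegative schedule, in dimension polynomial in $n$ and $T$. It remains open whether random, adaptive or negative steps, or averaging of iterates, allow a better exponent.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Expanding the square gives, for any single step,
$$h\mathcal A_a(u)=\tfrac12\|a-hg_a-u\|^2-\tfrac12\|a-u\|^2+hf(a)-\tfrac{h(h-1)}2\|g_a\|^2. \tag{3}$$

We first show that (a) implies (b) at the same level. Put $\beta=B+1$, $\kappa=h-1$ and $e=\hat a-\hat b$. The block starts at $\hat a-\kappa g_a$. Apply (a) with $u=\hat a$ and with $u=\hat b$, and bound its left side by (1). This gives
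$$B(\phi_a-\phi_b)\ge\tfrac12\|e\|^2-\langle e,g_b\rangle-\tfrac{\kappa^2}2\|g_a\|^2+\tfrac{\beta^2}2\|g_b\|^2,$$
$$0\ge-\tfrac12\|e\|^2+\kappa\langle e,g_a\rangle-\tfrac{\kappa^2}2\|g_a\|^2+\tfrac{\beta^2}2\|g_b\|^2 .$$
By (1), $\langle e,g_b\rangle\le\phi_a-\phi_b\le\langle e,g_a\rangle$. Adding the two inequalities proves (b).

Part (a) is trivial for $j=0$. Assume it at level $j$. In $\mathbf b_{j+1}$, let $a$ and $b$ be the endpoints of the two copies of $\mathbf b_j$. The middle step is $h=1+\kappa$ with $\kappa=\beta/\rho$. Add (a) for both copies to (3). The sum implies (a) at level $j+1$ provided that
$$f(a)-f(b)\ge\tfrac{3B+h+1}2\|g_b\|^2-\tfrac{B+1-h}2\|g_a\|^2 .$$
Equivalently, we need
$$\phi_a-\phi_b\ge\tfrac{3\beta+\kappa}2\|g_b\|^2-\tfrac{\beta-\kappa}2\|g_a\|^2 .$$
Since $(\beta-\kappa)^2=2\kappa^2$, this is (b) divided by $\beta-\kappa$. ∎

### A.2 Proof of Lemma 2

Write $\Delta=\Delta(a,b)$. Let $\mathcal A$ be the average of the functions $\mathcal A_x$ over the round, weighted by step size. Its slope is $\bar g=(a-b)/(2B)$. By (1),
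$$f(u)\ge\mathcal A(u)-\langle\bar g,g_u\rangle+\tfrac12\|g_u\|^2\ge\mathcal A(u)-\tfrac12\|\bar g\|^2 .$$
Combining this with Lemma 1(a) and with (3) for $h=B$ gives
$$V(a,b;u)\le\tfrac{B(B+1)}2\Delta+B\big(\|\bar g\|^2-\|g_a\|^2\big). \tag{4}$$
By convexity,
$$V(a,b;a)\ge2B^2\big(\|\bar g\|^2-\langle g_a,\bar g\rangle\big)\ge B^2\big(\|\bar g\|^2-\|g_a\|^2\big).$$
So (4) at $u=a$ yields $\|\bar g\|^2-\|g_a\|^2\le\frac{B+1}{2(B-1)}\Delta$. Substituting this into (4),
$$V(a,b;u)\le\tfrac{B+1}{2(B-1)}B^2\Delta .$$
The left side is nonnegative at $u=(a+b)/2$, so $\Delta\ge0$. The fraction is at most $3$ because $B\ge\sqrt2$.

Lemma 1(b) with $h=B$ rearranges to
$$f(a)-f(b)\ge B\big(\|g_a\|^2+\|g_b\|^2\big)-\tfrac{B^2}2\Delta ,$$
which gives the second inequality.

For the flow, put $\psi(s)=f(y(s))$. Then $\frac d{ds}\frac12\|y(s)-u\|^2\le f(u)-\psi(s)$, and $\psi'=-\|\nabla f(y)\|^2$ is nondecreasing. Hence
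$$V(a,b;u)\le B\big(\psi(0)+\psi(2B)\big)-\int_0^{2B}\psi=\int_0^{2B}(s-B)\psi'(s)\,ds\le\tfrac{B^2}2\Delta .\qquad∎$$

### A.3 Proof of Lemma 4

Let $f=F_S$. Nonexpansiveness gives $\|y(s)-w^*\|\le1+s\|\nabla f(w^*)\|\le R$.

**The reference gradient.** We claim that $\gamma(s):=s\|\nabla f(y(s))\|\le32R$. For $s<2$ this follows from $\|\nabla f(w_0)\|\le R$. For $s\ge2$, let $s'=\lfloor s/2\rfloor\ge s/4$. Along $y$, the value of $f$ falls by at least half the squared gradient norm per unit time. Therefore
$$\tfrac s4\|\nabla f(y(s))\|^2\le f(y(s'))-f(y(s))\le2R\|\nabla f(y(s'))\| .$$
Thus $\gamma(s)^2\le32R\gamma(s')$, and the claim follows by induction.

Level $j$ starts at a time of at least $m_jB_j/2$. For $j=1$ this holds because $m_0\ge m_1$. For $j\ge2$ it holds because $B_j\le4B_{j-1}$. So at the start of level $j$, the reference gradient has norm at most $64R/(m_jB_j)$.

**The GD gradient.** Let $G_j$ be the gradient norm of GD at the start of level $j$, and put $\gamma_j=G_jm_jB_j/R$. The two trajectories agree at the start of level $1$, so $\gamma_1\le64$.

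Suppose that $\gamma_i\le64$ for all $i\le j$. Lemma 3 telescopes within each level. At every boundary between rounds, up to the end of level $j$, the squared distance between the trajectories is therefore at most
$$\sum_{i\le j}\frac{7\cdot64^2R^2}{m_i^2}\le\Big(\frac{256R}m\Big)^2\le R^2. \tag{5}$$
In particular, these GD iterates lie within $2R$ of $w^*$. By convexity, $f$ falls by at most $4RG_j$ during level $j$. Summing the second inequality of Lemma 2, and using $\Delta\ge0$, gives
$$2m_jB_jG_{j+1}^2\le4RG_j+\tfrac12B_j^2G_j^2 .$$
For $j<J$ we have $m_{j+1}B_{j+1}\le4m_jB_j$, so
$$\gamma_{j+1}^2\le32\gamma_j+\frac{4B_j}{m_j}\gamma_j^2\le2048+64<64^2 .$$
By induction, (5) holds through level $J$. ∎

### A.4 Proof of Lemma 5

Let $t_0<\dots<t_k$ be the times of the given steps. Stage $i$ consists of the steps after $t_{i-1}$, up to and including $t_i$. Stage $0$ begins with the first step. Put
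$$v=\frac1{(2k+2)H},\qquad \bar e=\frac v3 .$$

**Data and codes.** Let $z$ be uniform on $[2n^2]$. With probability at least $1/2$ the examples are distinct. We work on this event and regard $S$ as an $n$-element set.

For every $n$-element set $A$, let $a_{1,A}=\mathbf 1_A/\sqrt n$. For $2\le i\le k+1$, choose unit vectors $a_{i,A}$ whose pairwise inner products are at most $1/2$. By a volume argument, dimension $O(n\log(2n))$ suffices. With $n_1=n$ and $n_i=2$ for $i\ge2$, we have
$$\langle a_{i,A},a_{i,A'}\rangle\le1-1/n_i\qquad(A\ne A').$$
The variable $y=(y_1,\dots,y_{k+1})$ has one block for each code.

**The intended trajectory.** We first prescribe a trajectory, with all rates given per unit of step size. None of the scalars defined here depends on $S$.

Let $H_0$ be the sum of the steps in stage $0$, and let $e_0=\bar e/H_0$. In this stage $x$ decreases at rate $(2k+1)v$, and $y_1$ increases at rate $e_0\mathbf 1_S/n$. The stage ends with $y_1=\delta_1a_{1,S}$, where $\delta_1=\bar e/\sqrt n$. Let $c_0$ be the value of $x$ just before step $t_0$.

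Stage $i\ge1$ starts with $y_i=\delta_ia_{i,S}$ and $y_{i+1}=0$. Put
$$V_i=2(k-i+1)v,\qquad e_i=\frac B{\eta_{t_i}}\min\Big\{\bar e,\frac{\delta_i}{9n_i}\Big\}.$$
In step $t$ of this stage, for a weight $\mu_t\in[0,1]$ defined below:

- $x$ decreases at rate $V_i-\mu_tv$;
- $y_i$ decreases at rate $\mu_te_ia_{i,S}$;
- $y_{i+1}$ increases at rate $\mu_te_ia_{i+1,S}$.

Let $R_t=\sum_{t\le s<t_i}\eta_s$ and $P_t=\sum_{t_{i-1}<s<t}\eta_s\mu_s$. Define $\mu_t$ as the root, clipped to $[0,1]$, of the increasing function
$$\varphi_t(\mu)=vV_iR_t+(v^2+2e_i^2)(P_t+\mu)-4v^2 .$$
Define the constant $c_i$ so that, just before each step $t$ of the stage,
$$x=c_i-2v+V_iR_t+vP_t. \tag{6}$$

If $\mu_t>0$ then $\varphi_t(0)<0$, which forces $R_t<2$. Hence $P_t\le2$ throughout the stage. It follows that $\varphi_{t_i}(1)<0$, so $\mu_{t_i}=1$. The stage therefore ends with $y_{i+1}=\delta_{i+1}a_{i+1,S}$, where
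$$\delta_{i+1}=e_i(P_{t_i}+\eta_{t_i})\in[1,2]\cdot B\min\Big\{\bar e,\frac{\delta_i}{9n_i}\Big\}.$$
The minimum equals $\bar e/(9n^{3/2})$ for $i=1$. It grows by a factor of at least $B/18$ per stage until it equals $\bar e$. By hypothesis, $\delta:=\delta_{k+1}\ge B\bar e$.

We record three more properties of the trajectory.

- Every block $y_i$ has norm at most $2B\bar e$ at all times.
- The coordinate $x$ stays nonnegative, since it moves by at most $(2k+1)vH<1$.
- Step $t_i$ starts with $x\le c_i$ and lowers $x$ by at least $vB$. In particular, $c_i':=c_i-vB/2\ge0$.

**The losses.** For $1\le i\le k$, define the affine functions
$$W_i=v(x-c_i')+v(x-c_i),$$
$$L_{i,A}=v(x-c_i')+e_i\big(\langle a_{i,A},y_i\rangle-\langle a_{i+1,A},y_{i+1}\rangle-\delta_i\big).$$
Let $\mathcal C_z=\{u:\langle a_{k+1,A},u\rangle\le\delta/2\text{ for all }A\not\ni z\}$. The loss is $G=G_0+\dots+G_{k+1}$, where
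$$\begin{aligned}G_0&=\mathrm{env}\max\{0,\ v(x-c_0')-e_0\,y_1[z]\},\\ G_i&=\mathrm{env}\max\{0,\ W_i,\ \max_AL_{i,A}\}\qquad(1\le i\le k),\\ G_{k+1}&=\tfrac12\,\mathrm{dist}(y_{k+1},\mathcal C_z)^2 .\end{aligned}$$
It is nonnegative, convex and $(k+2)$-smooth, and it vanishes when $x\le0$ and $y=0$.

**Verification.** We use (2) to compute each gradient at a prescribed point of stage $i$, for $z\in S$.

*Earlier terms, $j<i$.* Here $x\le c_j-vB$, so $v(x-c_j')\le-v^2B/2$. The terms involving $y$ contribute at most $4B\bar e^2<v^2B/2$. All affine pieces are nonpositive, so $G_j$ and its gradient vanish. The same argument applies to every $j\le k$ after step $t_k$.

*Later terms, $i<j\le k$.* By (6), $c_j-2v$ is at most the value of $x$ at the start of stage $j$. So at present $x\ge c_j-2v+vB\ge c_j+2v$. Also $\|y_j\|\le\delta_j$ and $y_{j+1}=0$. Thus $W_j$ is maximal at $(x-2v,y)$. The gradient of $G_j$ is $2v$ in the $x$ coordinate and zero elsewhere.

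*The current term, $i=0$.* Subtract the slope of the nonzero piece from the current point. There, that piece has value at least $v^2(B/2-1)-e_0(\delta_1+e_0)>0$. So this slope is the gradient.

*The current term, $i\ge1$.* Let $g=(1-\mu_t)\nabla W_i+\mu_t\nabla L_{i,S}$ and $P=P_t+\mu_t\le3$. At the current point minus $g$, equation (6) gives
$$W_i-L_{i,S}=\varphi_t(\mu_t),\qquad L_{i,S}\ge v^2(B/2-4)-2e_i^2P>0 .$$
At the same point, for $A\ne S$,
$$L_{i,S}-L_{i,A}\ge e_i\Big(\frac{\delta_i-e_iP}{n_i}-2e_iP\Big)\ge0,$$
because $\delta_i\ge9n_ie_i$. By the definition of $\mu_t$, each piece with positive weight in $g$ is maximal. Hence $\nabla G_i=g$.

*The penalty.* At all times $y_{k+1}=\lambda a_{k+1,S}$ with $0\le\lambda\le\delta$. This point lies in $\mathcal C_z$ for $z\in S$, so $G_{k+1}$ vanishes.

Summing these gradients and averaging over $S$ gives exactly the prescribed rates. After step $t_k$ every training loss is zero, so GD no longer moves. Along the trajectory, for every $z$, the gradient norm is at most $2(k+1)v+2B\bar e\le1$.

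Finally, for $z\notin S$ the point $\delta a_{k+1,S}$ is at distance at least $\delta/2$ from $\mathcal C_z$. At least half of all examples lie outside $S$. The final population loss is therefore at least $\delta^2/16\ge B^2/(576(k+1)^2H^2)$. ∎

### A.5 Proof of Lemma 6

Choose $\alpha\in(0,1/4]$ with $(1-2\alpha)(1-\alpha)\ge(1+\alpha)\sqrt\theta$. Put $Y=e^{3/\alpha}$, $C=3Y/\alpha$, $\sigma=\alpha/\sqrt{1+\eta}$ and $c=(\alpha,-\alpha)$. Define
$$\mathcal K=\{g\in\mathbb R^2:\|g-c\|\le1,\ g_1\ge\sigma g_2\ge0\},\qquad \Phi(w)=\max_{g\in\mathcal K}\big\{\langle g,w\rangle-\tfrac12\|g\|^2\big\}.$$
Since $0\in\mathcal K$, the function $\Phi$ is nonnegative. It is convex and $1$-smooth, and its gradient is the projection $\Pi_{\mathcal K}$.

**The trajectory.** Let the steps before the last one be $\eta_1,\dots,\eta_N$. Set $w^N=(1-2\alpha)(\sigma,1)\in\mathcal K$ and work backward. Brouwer's theorem gives $g\in\mathcal K$ with $g=\Pi_{\mathcal K}(w^t+\eta_tg)$, and we set $w^{t-1}=w^t+\eta_tg$. Then $w^0,\dots,w^N$ is a GD trajectory for $\Phi$. It lies in the cone $w_1\ge\sigma w_2>0$, and $w^0_1\le1+(1+\alpha)M$.

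**The second coordinate.** We show that $w^0_2\le Y$.

For $w$ in the cone, let $g$ be its projection onto $\{\|g-c\|\le1,\ g_2\ge0\}$. If $g_2=0$, then $g_1\ge0$. If $g_2>0$, then $g$ is the projection of $w$ onto the disk, so $g=c+\lambda(w-c)$ with $\lambda\in(0,1]$. In both cases $g\in\mathcal K$, and hence $g=\nabla\Phi(w)$.

Put $\Sigma=w_1+w_2$ and $\varrho=(w_2+\alpha)/\Sigma$, and mark their values after step $t$ by $+$. If $g_2=0$, then $w_2$ is unchanged and $\varrho$ does not decrease. Otherwise,
$$\Sigma^+=(1-\eta_t\lambda)\Sigma,\qquad w_2^++\alpha=(1-\eta_t\lambda)(w_2+\alpha)+\eta_t\alpha ,$$
so $\varrho^+=\varrho+\eta_t\alpha/\Sigma^+$. Since $g_1+g_2\le\sqrt2$,
$$\log\frac{w_2+\alpha}{w_2^++\alpha}\le\log\frac\Sigma{\Sigma^+}\le\frac{\sqrt2\,\eta_t}{\Sigma^+}=\frac{\sqrt2}\alpha(\varrho^+-\varrho).$$
Now $\varrho$ is always positive, and at $w^N$ we have $\varrho\le3/2$ and $w_2+\alpha\le1$. Summing over the steps gives $w_2^0\le Y$.

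**Zeros of $\Phi$.** If $w_1\le-Y/\sigma$ and $w_2=w_2^0$, then $\langle g,w\rangle\le0$ on $\mathcal K$, so $\Phi(w)=0$. The function $\Phi$ also vanishes on the nonpositive quadrant. The last step lands at $(1-\eta)w^N$. This point lies in that quadrant, and its first coordinate is at least $-\eta\sigma\ge-Y/\sigma$.

**Rescaling.** Put
$$a=\frac{D'}{(1-2\alpha)(\eta-1)},\qquad X=\frac Da-w_1^0,\qquad \Gamma(x,y)=a^2\,\Phi\Big(\frac xa-X,\,-\frac ya\Big),\qquad y_0=-aw_2^0 .$$
Since $\eta\ge1/\alpha$, the assumption on $D'$ gives $D/a\ge(1+\alpha)(M+C\sqrt{1+\eta})$. Hence $X\ge C\sqrt{1+\eta}-1\ge Y/\sigma$, and $\|\nabla\Gamma\|\le2a\le1$.

GD on $\Gamma$ from $(D,y_0)$ is the image of the trajectory above under $x=a(w_1+X)$, $y=-aw_2$. Properties (a)–(c) follow from the description of the trajectory and of the zeros of $\Phi$. ∎

### A.6 Proof of Lemma 7

(a) Suppose that some selection after the last reachable time has a product of gains of at least $1$. Take its shortest initial part with this property. Use the successive products as the numbers $D_i$, replacing the last one by $1$. This exhibits a later reachable time, a contradiction.

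(b) Let $t_1<\dots<t_l$ and $D_0,\dots,D_l$ witness reachability, with $l=0$ allowed, and put $t_0=0$. Let $\Gamma_i$ be the function from Lemma 6 for the steps in $(t_{i-1},t_i]$, with $D=D_{i-1}$ and $D'=D_i$. With $G$ denoting the trap, define
$$\tilde\ell=\sum_{i=1}^l\Gamma_i(x_i,x_{i+1})+G(x_{l+1},y;z).$$
Start with $x_1=1$, with each $x_{i+1}$ equal to the value $y_0$ of $\Gamma_i$, and with $y=0$. Changing $x_1$ to $0$ makes every term vanish, so the losses share a minimizer at distance $1$. The links with odd indices use disjoint coordinates, as do those with even indices. Hence $\tilde\ell$ is $\Lambda$-smooth.

By induction on time, only $\Gamma_i$ can have a nonzero gradient during the steps in $(t_{i-1},t_i]$. Earlier links vanish by Lemma 6(c), since their second coordinates stay nonnegative. Later links and $G$ vanish because their first coordinates are nonpositive and their other coordinates have not moved.

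After step $t_l$ we have $x_{l+1}=1$. On the event in Definition 1 this coordinate stays nonnegative, so all links remain zero and GD follows its trajectory on $G$.

Finally, let $\ell(w,z)=\inf_u\{\tilde\ell(u,z)/\Lambda+\|w-u\|\}$. This operation restricts the convex conjugate to the unit ball. So $\ell$ is nonnegative, convex, $1$-smooth and $1$-Lipschitz. It has the same value and gradient as $\tilde\ell/\Lambda$ wherever that gradient has norm at most $1$, which includes the common minimizer and the trajectory above. GD on $\ell$ with steps $h$ therefore has excess risk at least $\xi/\Lambda$ with probability at least $1/2$. ∎

### A.7 Proof of Lemma 8

**Two segments.** We first show that, for $L,R>0$, $\eta\ge0$ and $M=L+\eta+R$,
$$\theta\eta M\le LR\quad\Longrightarrow\quad M^\nu\le L^\nu+R^\nu. \tag{7}$$
Normalize $M=1$. The hypothesis becomes $(\theta+L)(\theta+R)\ge\theta^2+\theta$. If the conclusion fails, then $L<a^r$ and $R<b^r$ for some $a,b>0$ with $a+b=1$. So it suffices to prove that
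$$\psi(a):=(\theta+a^r)(\theta+b^r)\le\theta^2+\theta\qquad(0\le a\le1/2,\ b=1-a).$$
Equality holds at $a=0$, and at $a=1/2$ by the choice of $r$. The derivative $\psi'$ has the sign of
$$\chi(a)=b+\theta b^{1-r}-a-\theta a^{1-r}.$$
On $(0,1/2]$ we have $\chi''=\theta r(r-1)(b^{-r-1}-a^{-r-1})\le0$, and $\chi(1/2)=0$. So once $\chi$ is nonnegative it stays nonnegative. Thus $\psi$ first decreases and then increases, and its maximum is at an endpoint. This proves (7).

**Induction on $N$.** The case $N=0$ is trivial, and $N=1$ is (7). Let $N\ge2$ and fix the $s_j$ and $M$. The vectors $\eta\ge0$ with the required sum that satisfy the hypothesis form a compact set. Choose one that maximizes $\sum_j\eta_j^2$.

If some $\eta_j=0$, combine $s_{j-1}$ and $s_j$ into one entry. The result follows by induction and subadditivity of $x^\nu$. So assume that all $\eta_j>0$.

Call $E$ *tight* if $\mathrm{sc}(E)=1/M$. Suppose that adding $j$ to $E$ splits a segment into parts $L,\eta_j,R$. Then the score is multiplied by
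$$\theta\eta_j\Big(\frac1L+\frac1R+\frac{\eta_j}{LR}\Big). \tag{8}$$
This factor cannot decrease when $E$ grows, and it is strictly larger for nonempty $E$ than for empty $E$. Hence
$$\mathrm{sc}(E\cup E')\,\mathrm{sc}(E\cap E')\ge\mathrm{sc}(E)\,\mathrm{sc}(E'),$$
with strict inequality for disjoint nonempty sets. It follows that two nonempty tight sets have a nonempty tight intersection. So if nonempty tight sets exist, one of them, $E_0$, is contained in all the others.

Suppose that $E_0$ does not exist or has at least two elements. Choose distinct indices $i,j$ with $\eta_i\ge\eta_j$, taking them in $E_0$ if it exists. Move a small amount from $\eta_j$ to $\eta_i$. For each nonempty tight set, the segment sums are unchanged and the numerator of the score decreases. The sets that are not tight still satisfy the hypothesis, by continuity. But $\sum_j\eta_j^2$ has increased, a contradiction.

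Hence $E_0=\{j\}$. Let $L$ and $R$ be the sums on the two sides of $\eta_j$, so that $\theta\eta_jM=LR$. For a set $E$ on the left side, the inequality $\mathrm{sc}(E\cup\{j\})\le\mathrm{sc}(\{j\})$ says that its score within that side is at most $1/L$. So the left side satisfies the hypothesis of the lemma, and likewise the right side. Apply the induction hypothesis to both sides, and then (7). ∎

### A.8 Proof of Lemma 9

Assign to each step the number $s_t=C\sqrt{1+\eta_t}$. For an interval $I$ of steps, form an alternating sequence by placing $s_t$ before each $\eta_t$ and appending a final entry $C$. For large $T$, its total is at most $T^3$, even when $I$ is the whole sequence. Put $Q_I=\sum_{t\in I}s_t^\nu$, and let $E$ be a set of maximum score.

**Steps outside $E$ are small.** Each segment left by $E$ satisfies the hypothesis of Lemma 8, since otherwise $E$ could be improved. So each step of $I$ outside $E$ satisfies $\eta_t^\nu\le Q_I+C^\nu\le2Q_I$.

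**The set $E$ is small.** For each element of $E$, the factor (8) for adding it last is at least $1$. Since $L,R\ge C$, the step is at least $C/3$. So $E$, if nonempty, is a selection.

Consider its gains in the whole tame sequence. The denominator of the first gain is at most $T^3$. The denominator of each later gain is at most the sum of the preceding segment. The first and last segments have sums of at least $1$. Since $\mathrm{sc}(E)\ge\mathrm{sc}(\emptyset)\ge T^{-3}$, tameness gives
$$1>\theta^{-|E|/2}\,\mathrm{sc}(E)\,T^{-3}\ge\theta^{-|E|/2}\,T^{-6}.$$
Thus $|E|\le\kappa:=12\log T/\log(1/\theta)$.

**Counting.** Let $Q=\sum_ts_t^\nu$ over the whole sequence, and let $N(x)$ be the number of steps exceeding $x$. Partition the sequence greedily into intervals, each of which either is a single step or satisfies $2Q_I\le x^\nu$. There are at most $4Qx^{-\nu}+1$ intervals, and each has at most $\kappa$ steps exceeding $x$. Therefore
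$$N(x)\le\kappa\,(4Qx^{-\nu}+1). \tag{9}$$

It remains to bound $Q$. Every step satisfies $\eta_t^{\nu/2}\le T$. With $u_0=8\kappa C$, inequality (9) gives
$$Q\le C\Big(T+\sum_t\eta_t^{\nu/2}\Big)\le C\Big(T+Tu_0+\int_{u_0}^T\kappa\,(4Qu^{-2}+1)\,du\Big)\le10C^2\kappa T+\frac Q2 .$$
Hence $Q\le20C^2\kappa T$. By (9), the steps of size at most $B$ sum to at most
$$\int_0^BN(x)\,dx\le\kappa\Big(\frac{4QB^{1-\nu}}{1-\nu}+B\Big)=O_\theta\big(TB^{1-\nu}\log^2T\big).\qquad∎$$
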